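\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathbf{M}}
\newcommand{\MV}{\mathbf{M}(V)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Parts}{\mathcal{H}}
\newcommand{\BV}{\mathcal{B}_V}
\newcommand{\one}{\mathbf{1}}

\title{Projective limit random probabilities by compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior on the probability measures of a Polish space can be specified
through its marginals on finite Borel partitions. By a theorem of Orbanz,
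the prior exists precisely when these marginals are projective and their
means come from a probability measure. We give a short proof. The laws with
a given mean measure form a compact set. Within that set, prescribing the
marginal on a partition is a closed condition, and a random histogram
satisfies it. The theorem then follows from the finite intersection
property. No random charge is constructed, and all Borel partitions are
treated at once.
\end{abstract}

\section{Introduction}

One of the most direct ways to describe a random probability measure on a
space $V$ is to give, for each finite partition of $V$, the joint
distribution of the masses of the cells. Ferguson \cite{Ferguson73} defined
the Dirichlet process like this. For Polish $V$, Orbanz \cite{Orbanz}
characterized the families of distributions which arise from a law on the
set $\MV$ of probability measures.

The usual proofs begin with an extension theorem. It produces a random set
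function which is only finitely additive, and most of the effort goes into
turning this function into a measure. One passes to a countable algebra,
proves $\sigma$-additivity outside a single null set, extends measurably to
the Borel sets, and checks that the extension has the right marginals on
sets outside the algebra.

The present paper gives a proof in which none of these steps occurs. We work
with laws on $\MV$ from the start, and keep their mean measure fixed. There
are three observations:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item \textbf{Compactness.} The laws with mean $G_0$ form a compact set $\K$.
\item \textbf{Continuity.} On $\K$, the marginal on any Borel partition
  depends continuously on the law.
\item \textbf{Histograms.} Any one of the prescribed marginals is attained
  by an explicit element of $\K$.
\end{enumerate}
By projectivity and (iii), finitely many marginals can be attained together.
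By (i) and (ii), so can all of them.

Sec.~\ref{sec:result} states the theorem, Sec.~\ref{sec:examples} gives
examples, and Sec.~\ref{sec:related} compares the argument with earlier
ones. The textbook facts we use are listed in Sec.~\ref{sec:background}.
The proof consists of Sec.~\ref{sec:mean}, for (i) and (ii), and
Sec.~\ref{sec:marginals}, for (iii) and the conclusion.

\subsection{Main result}\label{sec:result}

For a Polish space $S$, let $\M(S)$ be the set of its Borel probability
measures, and write $x(g):=\int g\,dx$. We give $\M(S)$ the weak$^*$
topology, the coarsest in which $x\mapsto x(g)$ is continuous for each
bounded continuous $g$. The image of a measure $Q$ under a map $f$ is
written $fQ$.

Fix a Polish space $V$ with Borel sets $\BV$. A \emph{law} is an element $Q$
of $\M(\MV)$. If $X$ denotes the identity map of $\MV$, then $X$ is a random
probability measure under $Q$. Its \emph{mean} $\E_Q[X]$ is the set function
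$A\mapsto\E_Q[X(A)]$, which belongs to $\MV$ by monotone convergence.

Let $\Parts$ be the set of finite partitions $I=(A_1,\dots,A_n)$ of $V$ into
Borel sets. Empty cells carry no mass and are always omitted. Let
$\triangle_I$ be the unit simplex in $\R^n$, and define
\[
  \phi_I:\MV\to\triangle_I,\qquad \phi_I x:=(x(A_1),\dots,x(A_n)).
\]
The \emph{marginal} of a law $Q$ on $I$ is $\phi_IQ$. We write $I\preceq J$
if $J=(B_1,\dots,B_m)$ refines $I$. In that case the map
$f_{JI}:\triangle_J\to\triangle_I$ given by
$(f_{JI}y)_i:=\sum_{j:B_j\subset A_i}y_j$ satisfies
\begin{equation}\label{eq:factor}
  \phi_I=f_{JI}\circ\phi_J .
\end{equation}
Any finitely many partitions have a common refinement.

\begin{theorem}[{Orbanz \cite[Theorem 1.1]{Orbanz}}]\label{thm:main}
Let $V$ be Polish and $G_0\in\MV$. For each $I\in\Parts$, let $P_I$ be a
Borel probability measure on $\triangle_I$. Then (1) and (2) are equivalent.
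\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item The family is projective and has means given by $G_0$:
\begin{align}
  P_I&=f_{JI}P_J &&\text{whenever } I\preceq J,\label{eq:proj}\\
  \textstyle\int y\,P_I(dy)&=\phi_IG_0 &&\text{for all } I\in\Parts.
  \label{eq:mean}
\end{align}
\item There is exactly one Borel probability measure $P$ on $\MV$ such that
  $\phi_IP=P_I$ for all $I\in\Parts$ and $\E_P[X]=G_0$.
\end{enumerate}
The measure $P$ is then Radon, and is determined by its marginals alone.
\end{theorem}

The proof also shows how to approximate $P$. For a non-empty Borel set $A$,
put $G_A:=G_0(\,\cdot\cap A)/G_0(A)$ if $G_0(A)>0$. Otherwise, let $G_A$ be
the point mass at some point of $A$. The \emph{histogram} on
$I=(A_1,\dots,A_n)$ with weights $y\in\triangle_I$ is
\begin{equation}\label{eq:hist}
  s_I(y):=\sum_{i=1}^n y_i\,G_{A_i}\in\MV .
\end{equation}

\begin{corollary}\label{cor:directed}
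Let $D\subset\Parts$ be non-empty and directed by $\preceq$, and suppose the
cells of its members generate $\BV$. If measures $P_I$, $I\in D$, satisfy
\eqref{eq:proj} and \eqref{eq:mean} on $D$, there is a unique law $P$ with
$\phi_IP=P_I$ for all $I\in D$. It has mean $G_0$, and the histogram laws
$s_IP_I$ converge to $P$ along $D$.
\end{corollary}

\subsection{Examples}\label{sec:examples}

\noindent\textbf{Dirichlet process} \cite{Ferguson73}.
For $\alpha>0$, let $P_I$ be the Dirichlet distribution with parameters
$\alpha G_0(A_1),\dots,\alpha G_0(A_n)$, where a coordinate with parameter
zero vanishes identically. Its mean is $\phi_IG_0$, and summing coordinates
sums the parameters, so Theorem~\ref{thm:main} applies.

\medskip
\noindent\textbf{P\'olya trees} \cite{Ferguson74}.
Let $V=[0,1)$ and let $I_n$ consist of the dyadic intervals of length
$2^{-n}$. Divide the mass of each cell of $I_{n-1}$ between its two halves
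in an independent $\mathrm{Beta}(a_n,a_n)$ proportion, where $a_n>0$. The
resulting distributions $P_{I_n}$ are projective, and each cell of $I_n$ has
mean mass $2^{-n}$. Corollary~\ref{cor:directed} applies with Lebesgue
measure as $G_0$. No other marginals need to be specified.

\subsection{Related work}\label{sec:related}

Orbanz \cite{Orbanz} applies Bochner's projective limit theorem to obtain a
random charge on a countable algebra. He embeds $\MV$ as a Borel subset of
the space of charges, using Carath\'eodory's theorem and the theorem on
injective Borel images. He then shows that this subset has probability one,
using a lemma of Harris \cite{Harris} which reduces $\sigma$-additivity to
countably many conditions. The passage from partitions in the algebra to all
Borel partitions is left implicit there.

Ghosal and van der Vaart \cite[Theorem 3.1]{GvdV} prove the existence
statement by modifying a process obtained from Kolmogorov's theorem. They
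approximate the sets of a countable algebra by compact sets, obtain
$\sigma$-additivity from the Borel--Cantelli lemma, extend to $\BV$, and
identify the extension with the original process. Kallenberg
\cite[Theorem 2.15]{Kallenberg} gives a result of this type for locally
finite random measures. The $\sigma$-additivity step becomes easier on
special spaces: one can use distribution functions on the line
\cite[Chapter 2]{GR}, or clopen sets on the Cantor space, as Chin
\cite{Chin} does for Kolmogorov's theorem. General $V$ then requires a Borel
isomorphism, and the extension and identification steps remain.

Two further routes rest on other representation theorems. One passes through
exchangeable sequences and de Finetti's theorem; see \cite[Sec.~2.1]{LPZ},
which refers to work of Regazzini and Petris. Kleijn \cite{Kleijn} studies
limits of projective random histograms by means of the
Bourbaki--Prokhorov--Schwartz theorem on projective limits of Radon
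measures. The theorem of Prokhorov used below is a different one, the
ordinary criterion for weak compactness.

The ingredients of our proof have familiar sources. That tightness of the
means implies tightness of the laws is standard, see
\cite[Proposition 2.2]{Sznitman} or \cite[Sec.~2.5]{GR}, and a similar
Markov estimate appears in \cite{GvdV}. We include the argument. The
continuity step adapts a device from the theory of stable convergence
\cite{JM}, also used in optimal transport \cite{BJMP}: when a marginal is
held fixed, test functions need only be measurable in the corresponding
variable. Random histograms go back at least to Kraft \cite{Kraft}. Our
contribution is to combine these on the set of laws with a fixed mean, which
reduces the theorem to an intersection of compact sets. We are not aware of
an earlier proof along these lines.

\section{Background: Weak convergence}\label{sec:background}

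We use three standard facts about a Polish space $S$.
\begin{enumerate}
\renewcommand{\labelenumi}{(F\arabic{enumi})}
\item The space $\M(S)$ is Polish. Its Borel $\sigma$-algebra is generated
  by the maps $x\mapsto x(A)$, for Borel $A\subset S$
  \cite[Theorems 17.23 and 17.24]{Kechris}.
\item Every $\mu\in\M(S)$ is Radon: for Borel $A$, the value $\mu(A)$ is the
  supremum of $\mu(C)$ over compact $C\subset A$
  \cite[Theorem 17.11]{Kechris}.
\item (Prokhorov) Call $T\subset\M(S)$ \emph{tight} if for each
  $\varepsilon>0$ there is a compact $C\subset S$ with
  $\mu(S\setminus C)\le\varepsilon$ for all $\mu\in T$. A tight set has
  compact closure \cite[Theorem 5.1]{Billingsley}.
\end{enumerate}

Fix a compatible metric $d$ on $S$. Given $\mu\in\M(S)$, a Borel set $A$ and
$\varepsilon>0$, there is a Lipschitz function $g:S\to[0,1]$ with
\begin{equation}\label{eq:approx}
  \mu(|\one_A-g|)<\varepsilon .
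\end{equation}
Indeed, choose a compact $C\subset A$ with $\mu(A\setminus C)<\varepsilon$,
and take $g=\max\{0,1-k\,d(\cdot,C)\}$ for large $k$, or $g=0$ if $C$ is
empty. Applying \eqref{eq:approx} to the average of two measures shows that
elements of $\M(S)$ are determined by their integrals of bounded Lipschitz
functions.

\section{Laws with a prescribed mean}\label{sec:mean}

The first part of the proof does not involve the family $(P_I)$. It concerns
the set
\[
  \K:=\{Q\in\M(\MV)\mid \E_Q[X]=G_0\}.
\]
By linearity and uniform approximation by simple functions, each $Q\in\K$
satisfies
\begin{equation}\label{eq:campbell}
  \E_Q[X(g)]=G_0(g)\qquad\text{for all bounded Borel } g:V\to\R .
\end{equation}

\begin{proposition}\label{prop:K}
(i) The set $\K$ is compact.

\noindent (ii) For each $I=(A_1,\dots,A_n)\in\Parts$ and each bounded
Lipschitz $h:\R^n\to\R$, the function $F(Q):=\E_Q[h(\phi_IX)]$ is continuous
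on $\K$.
\end{proposition}

\begin{proof}
\emph{Part (i).} A law $Q$ lies in $\K$ if and only if $\E_Q[X(g)]=G_0(g)$
for all bounded continuous $g$. For such $g$, the function $x\mapsto x(g)$
is bounded and continuous on $\MV$. Hence $\K$ is closed.

Given $\varepsilon>0$, use (F2) to choose compact sets $C_k\subset V$ with
$G_0(V\setminus C_k)\le\varepsilon4^{-k}$. The Borel set
\[
  T:=\{x\in\MV\mid x(V\setminus C_k)\le2^{-k}\text{ for all }k\ge1\}
\]
is tight, so its closure is compact by (F3). For every $Q\in\K$, Markov's
inequality gives
\[
  Q(\MV\setminus T)\le\sum_{k\ge1}2^k\,G_0(V\setminus C_k)\le\varepsilon .
\]
Thus $\K$ is tight as well as closed, and is compact by (F3) with $S=\MV$.

\emph{Part (ii).} Given $\varepsilon>0$, use \eqref{eq:approx} to choose
continuous $g_i:V\to[0,1]$ with $G_0(|\one_{A_i}-g_i|)<\varepsilon$. The
function
\[
  F_\varepsilon(Q):=\E_Q\bigl[h(X(g_1),\dots,X(g_n))\bigr]
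\]
is continuous, since its integrand is bounded and continuous on $\MV$. Let
$L$ be a Lipschitz constant of $h$ for the $\ell_1$-norm. By
\eqref{eq:campbell}, every $Q\in\K$ satisfies
\begin{equation}\label{eq:key}
  |F(Q)-F_\varepsilon(Q)|
  \le L\sum_{i=1}^n\E_Q\bigl[X(|\one_{A_i}-g_i|)\bigr]
  =L\sum_{i=1}^nG_0(|\one_{A_i}-g_i|)\le Ln\varepsilon .
\end{equation}
So $F$ is a uniform limit of continuous functions on $\K$.
\end{proof}

\begin{remark}
Compactness alone would not yield the theorem. For $V=[0,1]$, the space of
all laws is compact. Yet if $\mu$ is a finitely additive probability on
$\BV$ which is not $\sigma$-additive, the point masses at
$(\mu(A_1),\dots,\mu(A_n))$ form a projective family which comes from no
law, since the mean of that law would be $\mu$. The obstruction is that the
maps $\phi_I$ are discontinuous. Estimate \eqref{eq:key} removes it, using
the $\sigma$-additivity of the single measure $G_0$.
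\end{remark}

\section{Laws with prescribed marginals}\label{sec:marginals}

We now impose the marginals one at a time. For $I\in\Parts$, let
\[
  \K_I:=\{Q\in\K\mid\phi_IQ=P_I\}.
\]

\begin{lemma}\label{lem:KI}
If \eqref{eq:mean} holds, then $\K_I$ is a closed subset of $\K$ and
contains the histogram law $s_IP_I$.
\end{lemma}

\begin{proof}
Regard $\phi_IQ$ and $P_I$ as measures on $\R^n$. They are equal if and only
if $\E_Q[h(\phi_IX)]=P_I(h)$ for all bounded Lipschitz $h$. By
Proposition~\ref{prop:K}(ii), each of these equations defines a closed
subset of $\K$.

The map $s_I$ in \eqref{eq:hist} is continuous, so $Q:=s_IP_I$ is a law.
Since $G_{A_i}(A_i)=1$, the composition $\phi_I\circ s_I$ is the identity,
and hence $\phi_IQ=P_I$. By \eqref{eq:mean}, the mean of $Q$ is
$\sum_iG_0(A_i)\,G_{A_i}=G_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Existence.} Assume (1). If $I\preceq J$ and $Q\in\K_J$, then
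\eqref{eq:factor} and \eqref{eq:proj} give $\phi_IQ=f_{JI}P_J=P_I$. So for
any partitions $I_1,\dots,I_r$, with common refinement $J$,
\[
  \K_{I_1}\cap\dots\cap\K_{I_r}\supset\K_J\neq\emptyset
\]
by Lemma~\ref{lem:KI}. The sets $\K_I$ are therefore closed subsets of the
compact set $\K$ with the finite intersection property, and some $P$ lies in
all of them. This law has mean $G_0$ and marginals $P_I$. It is Radon by
(F1) and (F2).

\emph{Uniqueness.} The sets $\phi_I^{-1}B$, with $I\in\Parts$ and Borel
$B\subset\triangle_I$, form an algebra: by \eqref{eq:factor}, any two of
them can be expressed through a common refinement. For Borel
$A\neq\emptyset,V$, the map $x\mapsto x(A)$ is a coordinate of
$\phi_{(A,V\setminus A)}$, so by (F1) this algebra generates the Borel sets
of $\MV$. Two laws with the same marginals agree on the algebra, and hence
are equal.

\emph{Converse.} Assume (2). Then \eqref{eq:factor} gives
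$P_I=f_{JI}\phi_JP=f_{JI}P_J$ for $I\preceq J$, and
$\int y\,P_I(dy)=\E_P[\phi_IX]=\phi_IG_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:directed}]
The existence argument uses only that the index set is directed. For
uniqueness, we must check that the maps $\phi_I$, $I\in D$, still generate
the Borel sets of $\MV$. The sets $A\in\BV$ for which $x\mapsto x(A)$ is
measurable with respect to $\sigma(\phi_I\mid I\in D)$ form a Dynkin system.
It contains the finite unions of cells of members of $D$, which form an
algebra generating $\BV$. It thus equals $\BV$, and (F1) applies as before.

Consequently $\bigcap_{I\in D}\K_I=\{P\}$. If $U$ is an open neighborhood of
$P$, the compact sets $\K_I\setminus U$ decrease along $D$ and have empty
intersection, so one of them is empty. For that $I$ and all $J\succeq I$ in
$D$, we have $s_JP_J\in\K_J\subset\K_I\subset U$.
\end{proof}

\end{document}
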